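\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.2in]{geometry}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Adv}{\operatorname{Adv}}
\newcommand{\Loss}{\operatorname{Loss}}

\title{An Advantage Ignorability Framework for Optimal-Rate Reinforcement Learning with Missing State Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An unrecorded variable can change the outcome of every decision without changing the differences between decisions. We call such missingness \emph{advantage ignorable}. We strengthen the Q-learning convergence theorem of Bleile, Phung and Tran by showing that, under this condition, an optimal policy and the optimal advantages can be learned from sampled, incomplete observations. With $d$ advantage parameters, discount factor $\gamma$ and $K$ episodes, the loss is of order $d/((1-\gamma)\sqrt K)$ up to logarithms, whatever the size and dynamics of the hidden state. No value function has to be representable. The result is sharp in three ways. The rate is minimax optimal up to logarithms. If the missing variables preserve only the ranking of the actions, exponentially many samples may be needed. Finally, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner succeeds under advantage ignorability, even with two actions and tabular observations.
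\end{abstract}

\section{Introduction}

A clinical decision support system sees only part of a patient. Frailty, social circumstances and the accumulated effects of earlier doses may all be absent from the record, and all of them bear on survival. Suppose, however, that the benefit of one drug over another is the same for any two patients with the same record. The missing variables then matter for prognosis but not for the choice of drug. One would like to learn that choice without building a Partially Observable Markov Decision Process (POMDP) model of everything that was left out.

Bleile, Phung and Tran \cite{bpt} introduced \emph{relative ignorability} with such situations in mind. Their main theorem states that the recursion
\begin{equation}\label{eq:source}
Q^n=(1-\alpha_n)Q^{n-1}+\alpha_nT^\ast Q^{n-1}
\end{equation}
converges to the fixed point of a Bellman optimality operator $T^\ast$. This recursion is indexed by the complete state and evaluates $T^\ast$ exactly, so it requires the transition kernel. It leaves open what an agent can learn from samples in which the missing components are really missing. Sampling \eqref{eq:source} on the observed components is not enough: Example~1 in Section~\ref{sec:examples} meets their ignorability hypotheses, yet the sampled recursion cannot converge to the right treatment. The same authors suggest that their results should extend to advantage learning when the missing components affect all actions equally.

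The present paper proves such an extension and determines its limits. We assume that the optimal advantage $Q^\ast-V^\ast$ is determined by the observation, while $Q^\ast$, $V^\ast$, the rewards and the transitions may all depend on the hidden state. After one step of memory is added, this covers the setting of \cite{bpt} with a fixed observation map and observation-based policies (Lemma~\ref{lem:source}). Our main result, Theorem~\ref{thm:main}, gives a rule which uses observed data only, has an explicit finite-sample guarantee, tolerates approximate ignorability, and converges with probability $1$. We then show that its rate is optimal (Theorem~\ref{thm:rate}), that equal advantages cannot be weakened to equal rankings (Theorem~\ref{thm:rank}), and that the problem it solves is computationally hard (Theorem~\ref{thm:hard}). We close with examples from clinical dosing and distributed systems.

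\section{Background}

In statistics, a missingness mechanism is ignorable when inference can proceed without modelling it \citep{rubin}. The counterpart in reinforcement learning is state abstraction. Li, Walsh and Littman \cite{li} classify abstractions by what they preserve, from the whole model, through $Q^\ast$, down to an optimal action.

Most guarantees require $Q^\ast$ to be preserved. Under that hypothesis, Majeed and Hutter \cite{majeed} prove that Q-learning converges without the Markov property, and Dong, Van Roy and Zhou \cite{dong} prove a square-root regret bound for an optimistic variant. Du et al.\ \cite{du} obtain polynomial sample complexity when $Q^\ast$ and $V^\ast$ are both linear in known features. Without such hypotheses, Q-learning can converge to a poor policy \citep{singh}, although long observation windows give near-optimality when the filter is stable \citep{kara}.

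Recently, Eberhard, Vernade and Muehlebach \cite{eberhard} went beyond preservation of $Q^\ast$. Their Committed Q-learning converges almost surely to the best reactive policy in finite \emph{rewire-robust} environments. Roughly, these are environments whose optimal policy is unaffected by changing the hidden state through which each observation is entered. Their convergence theorem is asymptotic. Our condition is a different weakening, and we do not claim that it contains theirs. It allows the whole benefit of an action to lie in the hidden state it leads to, as in Example~1, where the committed rule also fails.

Modelling treatment contrasts while leaving the baseline unspecified is an established idea in causal inference, developed for optimal sequential treatment by Murphy \cite{murphy} and Robins \cite{robins}. Our condition is a stationary model of this kind. We study the cost of learning under it when the agent must also explore.

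\section{Preliminaries}

We work with a Markov Decision Process and an observation map, specified as follows.
\begin{itemize}
\item The \emph{state space} $\cX$ is countable, and the \emph{action space} $\cA$ is finite and ordered.
\item The initial state $X_0$ has law $\mu$. Given the past, the pair $(R_j,X_{j+1})\in[0,1]\times\cX$ of reward and next state has law $\Gamma(\cdot\mid X_j,A_j)$. The mean reward is $\rho(x,a)$.
\item The \emph{discount factor} is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$.
\item The \emph{observation map} $\cO$ sends $\cX$ onto a set $\cX^o$, and $O_j=\cO(X_j)$. A \emph{reactive} policy is a map $\cX^o\to\cA$.
\item A policy $\pi$ has value $V^\pi(x)=\E^\pi[\sum_{j\ge0}\gamma^jR_j\mid X_0=x]$, and $J(\pi)=\E V^\pi(X_0)$.
\item The optimal values $V^\ast,Q^\ast$ are taken over all policies, including those which see $X_j$. They lie in $[0,H]$ and form the unique bounded solution \citep{puterman} of
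\begin{equation}\label{eq:bellman}
Q^\ast(x,a)=\rho(x,a)+\gamma\E[V^\ast(X_1)\mid x,a],\qquad V^\ast(x)=\max_aQ^\ast(x,a).
\end{equation}
\item We write $\Adv(x,a)=Q^\ast(x,a)-V^\ast(x)\le0$, as well as $v^\ast=\E V^\ast(X_0)$ and $\Loss(\pi)=v^\ast-J(\pi)$.
\item A \emph{learner} knows $\cX^o$, $\cA$ and $\gamma$, and sees only $(O_j,A_j,R_j)$. It may begin a new \emph{episode}, with a fresh state drawn from $\mu$, at any time. It returns a policy which uses observed data only.
\end{itemize}

\begin{definition}[Value, Advantage and Ranking Ignorability]
The process is called
\begin{itemize}
\item value ignorable if $Q^\ast(x,a)$ depends on $x$ only through $\cO(x)$;
\item advantage ignorable if $\Adv(x,a)$ depends on $x$ only through $\cO(x)$;
\item ranking ignorable if the sign of every difference $Q^\ast(x,a)-Q^\ast(x,a')$ depends on $x$ only through $\cO(x)$.
\end{itemize}
\end{definition}

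Each condition implies the next, and each makes some reactive policy optimal.

We now compare with \cite{bpt}. When the observation map does not vary with time, their assumptions (A1) and (A3) imply condition (i) below. Condition (ii) is their relative ignorability assumption (A2), for the class of observation-based policies.

\begin{lemma}\label{lem:source}
Suppose that $R_j=\rho(X_j,A_j)$ and that
\begin{enumerate}[label=(\roman*)]
\item $\PP(O_1=o'\mid x,a)=p(o'\mid\cO(x),a)$ for some kernel $p$;
\item for every kernel $\pi(a'\mid o')>0$, the quantity $\E[\sum_{a'}\pi(a'\mid O_1)\rho(X_1,a')\mid x,a]$ depends on $x$ only through $\cO(x)$.
\end{enumerate}
Then there is a process which gives every learner the same law of observed data and which is advantage ignorable for the observation $Z_j=(O_{j-1},A_{j-1},O_j)$.
\end{lemma}

\begin{proof}
Take as state $Y_j=(X_{j-1},A_{j-1},O_j)$, with dummy symbols at time $-1$, and discard triples whose last entry has conditional probability zero. The learner chooses $A_j$ knowing nothing of $X_j$ beyond $O_j$ and the earlier history. Hence, given $Y_0,\dots,Y_j$ and $A_j$, the state $X_j$ has its transition law from $(X_{j-1},A_{j-1})$ conditioned on $O_j$. So $(Y_j)$ is a Markov Decision Process producing the same data. Call its mean reward $r$.

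Fix one representative in each fibre of $\cO$, and let $\bar x$ be the representative of $x$. For $y=(x,a,o')$, put
\[c(y,a')=r((x,a,o'),a')-r((\bar x,a,o'),a'),\]
with $c=0$ at initial states. By (i) and (ii),
\[\sum_{o'}p(o'\mid\cO(x),a)\sum_{a'}\pi(a'\mid o')\,c((x,a,o'),a')=0\]
for all positive $\pi$. Varying $\pi(\cdot\mid o')$ for one $o'$ shows that $c(y,a')=c(y)$ does not depend on $a'$. The display then gives $\E[c(Y_{j+1})\mid Y_j,A_j]=0$.

By (i), $(Z_j)$ is a controlled Markov chain. The quantity $r(y,a')-c(y)$ is a function of $a'$ and $z=(\cO(x),a,o')$. Let $q$ be the optimal action-value function of $(Z_j)$ for this reward. Then $q(z,a')+c(y)$ is a bounded solution of \eqref{eq:bellman} for $(Y_j)$. Its advantage is $q(z,a')-\max_{a''}q(z,a'')$.
\end{proof}

In the new process a policy based on $Z_j$ is optimal, so $v^\ast$ is the best value attainable from observed data in the original one.

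\section{Main Results}

\subsection{Bellman Residuals}

We state our hypothesis with features, so that $\cX^o$ may be infinite, and with a tolerance $\eta\ge0$. Unmarked norms are Euclidean.
\begin{enumerate}[label=(B\arabic*),series=assumptions]
\item\label{B1} The learner knows $\eta$, a constant $\kappa\ge1$, a map $\phi:\cX^o\times\cA\to\R^d$ with $\|\phi\|\le1$, and a compact set $\cW\subset\R^d$ whose elements satisfy
\[\|w\|\le\kappa H,\qquad\max_a\langle\phi(o,a),w\rangle=0\quad\text{for all }o\in\cX^o.\]
Some unknown $w^\ast\in\cW$ satisfies $|\Adv(x,a)-\langle\phi(\cO(x),a),w^\ast\rangle|\le\eta$ for all $(x,a)$.
\end{enumerate}

{\bf Example:} If $\cX^o$ is finite, advantage ignorability gives \ref{B1} with $\eta=0$, $d=|\cX^o||\cA|$ and $\kappa=\sqrt d$. Take indicator features, and let $\cW$ consist of the tables $w\in[-H,0]^d$ with $\max_aw(o,a)=0$ for each $o$. We call this the \emph{tabular} case. If $Q^\ast$ and $V^\ast$ are both linear in observed features, as in \cite{du}, then \ref{B1} follows by concatenating and rescaling the two feature maps.

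\medskip

The hidden value function cancels along a trajectory. The first assertion below is a form of the performance difference identity \citep{kakade}, and the second uses the moment argument of Khas'minskii \cite{khas}.

\begin{lemma}\label{lem:return}
Fix a policy and $L\ge1$. Let $G=\sum_{j<L}\gamma^jR_j$ and $C=-\sum_{j<L}\gamma^j\Adv(X_j,A_j)$. Then
\[v^\ast-\gamma^LH\le\E[G+C]\le v^\ast\qquad\text{and}\qquad\E e^{C/(2H)}\le2.\]
\end{lemma}

\begin{proof}
Let $\cF_j$ be generated by the complete history up to and including $(X_j,A_j)$. By \eqref{eq:bellman},
\[\E[R_j-\Adv(X_j,A_j)\mid\cF_j]=V^\ast(X_j)-\gamma\E[V^\ast(X_{j+1})\mid\cF_j].\]
Put $c_j=-\gamma^j\Adv(X_j,A_j)\ge0$ and $C_t=\sum_{t\le j<L}c_j$. Telescoping gives
\[\E\Big[\sum_{t\le j<L}\gamma^jR_j+C_t\Bigm|\cF_t\Big]=\gamma^tV^\ast(X_t)-\gamma^L\E[V^\ast(X_L)\mid\cF_t].\]
The case $t=0$ proves the first assertion. We also obtain $\E[C_t\mid\cF_t]\le H$ for all $t$.

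For an integer $p\ge2$, we have $C_t^p=\sum_{t\le j<L}(C_j^p-C_{j+1}^p)\le p\sum_{t\le j<L}c_jC_j^{p-1}$. Since $c_j$ is $\cF_j$-measurable, induction on $p$ yields $\E[C_t^p\mid\cF_t]\le p!H^p$. Thus $\E e^{C/(2H)}\le\sum_{p\ge0}2^{-p}=2$.
\end{proof}

Fix a number of episodes $K\ge2$ and $\delta\in(0,1)$. Define
\begin{gather*}
L=\lceil H\ln K\rceil,\qquad\beta=4H\ln(13K/\delta),\qquad b(N)=\beta\sqrt N+\eta HN,\\
m=1+(d+1)\log_2(1+\kappa^2H^2K).
\end{gather*}
In episode $k$, the learner follows a reactive policy $\pi_k$, chosen from the earlier episodes, for $L$ steps. It records
\[G_k=\sum_{j<L}\gamma^jR_j,\qquad z_k=\Big(1,\ \sum_{j<L}\gamma^j\phi(O_j,A_j)\Big)\in\R^{d+1}.\]
A \emph{candidate} is a point $\theta=(v,w)$ of $\Theta=[0,H]\times\cW$, and $\theta^\ast=(v^\ast,w^\ast)$. The \emph{residual} of $\theta$ on an interval $I\subset\{1,\dots,K\}$ is
\[e_I(\theta)=\sum_{k\in I}\big(G_k-\langle z_k,\theta\rangle\big).\]
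The noise in $G_k$ can be correlated with $z_k$, so least squares regression of $G_k$ on $z_k$ may be biased. Unweighted sums avoid this difficulty.

\begin{lemma}\label{lem:conc}
Under \ref{B1}, with probability at least $1-\delta$, every interval $I$ satisfies
\[|e_I(\theta^\ast)|\le b(|I|)\qquad\text{and}\qquad\sum_{k\in I}\big(G_k-J(\pi_k)\big)\le b(|I|).\]
\end{lemma}

\begin{proof}
Write $\E_k$ for expectation given the episodes before $k$. Let $C^{(k)}$ be the variable $C$ of Lemma~\ref{lem:return} in episode $k$, and put
\[\xi_k=\frac{G_k+C^{(k)}-\E_k[G_k+C^{(k)}]}{2H}.\]
Then $\E_k\xi_k=0$ and $|\xi_k|\le\frac12+C^{(k)}/(2H)$, so $\E_ke^{|\xi_k|}\le2\sqrt e<4$. For $|s|\le1$, the exponential series gives
\[\E_ke^{s\xi_k}\le1+s^2\,\E_k[e^{|\xi_k|}-1]\le e^{3s^2}.\]
Fix $I$ with $|I|=N$, and let $t=3+\ln(4K^2/\delta)$. Markov's inequality with $s=\pm N^{-1/2}$ gives
\[\PP\Big(\Big|\sum_{k\in I}\xi_k\Big|>t\sqrt N\Big)\le2e^{3-t}=\frac{\delta}{2K^2}.\]
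By \ref{B1}, each term of $e_I(\theta^\ast)$ is within $\eta H$ of $G_k+C^{(k)}-v^\ast$. Also $\gamma^L\le1/K$. Outside the event above, Lemma~\ref{lem:return} therefore gives
\[|e_I(\theta^\ast)|\le2Ht\sqrt N+NH/K+\eta HN\le(2t+1)H\sqrt N+\eta HN\le b(N).\]

Next, $G_k\in[0,H]$ and $\E_kG_k\le J(\pi_k)$. By the Azuma--Hoeffding inequality, the second bound fails for $I$ with probability at most $e^{-2\beta^2/H^2}\le\delta/(2K^2)$. There are at most $K^2$ intervals.
\end{proof}

\subsection{Convergence Under Advantage Ignorability}

A candidate $(v,w)$ predicts that acting greedily for $w$ earns $v$. Our rule follows the most optimistic candidate consistent with the data until its prediction fails. It divides the $K$ episodes into consecutive \emph{phases} $I_1,I_2,\dots$, of lengths $N_1,N_2,\dots$. Phase $i$ proceeds as follows.
\begin{enumerate}
\item Choose $\theta_i=(v_i,w_i)$ with the largest $v_i$ in the compact set
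\[\{\theta\in\Theta:\ |e_{I_l}(\theta)|\le b(N_l)\text{ for all }l<i\}.\]
Break ties lexicographically. If the set is empty, use a fixed point of $\Theta$.
\item At each observation $o$, play the first action $a$ with $\langle\phi(o,a),w_i\rangle=0$.
\item End the phase when the budget is spent, or as soon as the set $I$ of its episodes satisfies
\begin{equation}\label{eq:test}
\sum_{k\in I}(v_i-G_k)>3\sqrt i\;b(|I|).
\end{equation}
\end{enumerate}
The rule returns the policy $\hat\pi$ of a longest phase.

Optimistic elimination, and its analysis by volumes or determinants, come from \cite{jiang,du}. A stopping test based on a shortfall of reward is used in \cite{maillard}.

\begin{lemma}\label{lem:phases}
If $|e_I(\theta^\ast)|\le b(|I|)$ for every interval $I$, then there are at most $m$ phases, and each satisfies
\[\sum_{k\in I_i}(v^\ast-G_k)\le4\sqrt m\;b(N_i).\]
\end{lemma}

\begin{proof}
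The argument is deterministic. Besides the hypothesis and $\theta^\ast\in\Theta$, it uses only that
\begin{equation}\label{eq:facts}
G_k\ge0,\qquad\|z_k\|^2\le2H^2,\qquad\langle z_k,\theta_i\rangle=v_i\quad\text{for }k\in I_i.
\end{equation}
The point $\theta^\ast$ is always feasible in Step 1, so $v_i\ge v^\ast$. Put
\[\Delta_i=\theta_i-\theta^\ast,\qquad u_l=\frac1{b(N_l)}\sum_{k\in I_l}z_k,\qquad\Lambda_i=\frac{\mathrm{Id}}{2\kappa^2H^2}+\sum_{l<i}u_lu_l^\top.\]
Then $b(N_l)\langle u_l,\Delta_i\rangle=e_{I_l}(\theta^\ast)-e_{I_l}(\theta_i)$, so $|\langle u_l,\Delta_i\rangle|\le2$ for $l<i$. Since $\|\Delta_i\|^2\le5\kappa^2H^2$,
\[\Delta_i^\top\Lambda_i\Delta_i\le\tfrac52+4(i-1)\le4i.\]
Suppose that phase $i$ ends by \eqref{eq:test}. By \eqref{eq:facts}, $e_{I_i}(\theta_i)<-3\sqrt i\,b(N_i)$, and so $\langle u_i,\Delta_i\rangle>3\sqrt i-1\ge2\sqrt i$. The Cauchy--Schwarz inequality gives $u_i^\top\Lambda_i^{-1}u_i\ge1$. Hence
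\[\det\Lambda_{i+1}=(1+u_i^\top\Lambda_i^{-1}u_i)\det\Lambda_i\ge2\det\Lambda_i.\]
On the other hand, $\sum_l\|u_l\|^2\le\sum_l2H^2N_l/\beta^2\le K/2$. If the first $r$ phases end by \eqref{eq:test}, bounding each eigenvalue of $\Lambda_{r+1}$ gives
\[2^r\le\frac{\det\Lambda_{r+1}}{\det\Lambda_1}\le(1+\kappa^2H^2K)^{d+1}.\]
Only the last phase can end otherwise, so there are at most $m$ phases.

Finally, \eqref{eq:test} did not hold before the last episode of phase $i$, and that episode adds at most $H\le b(N_i)$ to its left side. Thus $\sum_{k\in I_i}(v_i-G_k)\le(3\sqrt m+1)b(N_i)$. Since $v^\ast\le v_i$, the claim follows.
\end{proof}

To learn indefinitely, run the rule afresh with $K=2,4,8,\dots$ and $\delta=1/K$. Let $\hat\pi_n$ be the output of the last run completed within the first $n$ episodes, or any fixed reactive policy if there is none.

To estimate action values as well, insert one extra episode after the $n$th. In it, choose $A_0$ uniformly at random, follow $\hat\pi_n$ afterwards, and let $G'_n$ be the discounted reward of the first $\lceil H\ln(n+1)\rceil$ steps. Starting from $Q^0=0$, set
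\begin{equation}\label{eq:Q}
Q^n(O_0,A_0)=(1-\alpha_n)Q^{n-1}(O_0,A_0)+\alpha_nG'_n,
\end{equation}
and leave the other entries unchanged. This is our observed-data replacement for \eqref{eq:source}. For it we use two further assumptions, both also made in \cite{bpt}.
\begin{enumerate}[label=(B\arabic*),resume=assumptions]
\item\label{B2} $\mu(\{x\})>0$ for every $x\in\cX$.
\item\label{B3} The constants $\alpha_n\in(0,1)$ satisfy $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$.
\end{enumerate}

\begin{theorem}[Convergence From Incomplete Observations]\label{thm:main}
Assume \ref{B1}.
\begin{enumerate}[label=(\alph*)]
\item With probability at least $1-\delta$, a run of $K$ episodes has at most $m$ phases and
\[\max\Big\{\Loss(\hat\pi),\ \frac1K\sum_{k=1}^K\Loss(\pi_k)\Big\}\le\frac{5m\beta}{\sqrt K}+5\sqrt m\,\eta H.\]
\item If $\eta=0$, then with probability $1$, for all sufficiently large $n$,
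\[\Loss(\hat\pi_n)\le c_0\,\frac{dH\ln(n)\ln(\kappa Hn)}{\sqrt n},\]
where $c_0$ is an absolute constant.
\item If $\eta=0$ and \ref{B2}, \ref{B3} hold, then with probability $1$, for all $o$, $x$ and $a$,
\begin{gather*}
Q^n(o,a)\to\bar Q(o,a):=\E[Q^\ast(X_0,a)\mid O_0=o],\\
Q^n(\cO(x),a)-\max_{a'}Q^n(\cO(x),a')\to Q^\ast(x,a)-V^\ast(x).
\end{gather*}
If the process is also value ignorable, then $Q^n(\cO(x),a)\to Q^\ast(x,a)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Work on the event of Lemma~\ref{lem:conc}. Adding its second bound to the bound of Lemma~\ref{lem:phases} gives
\begin{equation}\label{eq:phase}
\sum_{k\in I_i}\Loss(\pi_k)\le5\sqrt m\,\big(\beta\sqrt{N_i}+\eta HN_i\big).
\end{equation}
Summing, and using $\sum_i\sqrt{N_i}\le\sqrt{mK}$, bounds the average loss. The policy is constant during a phase, and a longest phase has $N_i\ge K/m$. Dividing \eqref{eq:phase} by this $N_i$ bounds $\Loss(\hat\pi)$.

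(b) The failure probabilities $\frac12,\frac14,\dots$ are summable. By the Borel--Cantelli lemma, almost surely (a) holds in all but finitely many runs. For $n\ge2$, the run which produces $\hat\pi_n$ has $n/4<K\le n$. Substituting the values of $m$ and $\beta$ gives the claim.

(c) By (b) and \ref{B2}, almost surely
\begin{equation}\label{eq:pointwise}
0\le V^\ast(x)-V^{\hat\pi_n}(x)\le\Loss(\hat\pi_n)/\mu(\{x\})\to0\quad\text{for every }x.
\end{equation}
Fix $(o,a)$. Each extra episode starts with $(o,a)$ with the same probability $p>0$, independently of the past. Given the past and this start, the mean of $G'_n$ is within $H/(n+1)$ of
\[\E[R_0+\gamma V^{\hat\pi_n}(X_1)\mid O_0=o,A_0=a],\]
where $\hat\pi_n$ is held fixed. By \eqref{eq:pointwise} and dominated convergence, that mean is $\bar Q(o,a)+\zeta_n$ with $\zeta_n\to0$ almost surely. The error $D_n=Q^n(o,a)-\bar Q(o,a)$ therefore satisfies
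\[D_n=(1-p\alpha_n)D_{n-1}+p\alpha_n\zeta_n+\alpha_nM_n,\]
where the $M_n$ are martingale differences. They are bounded, since $Q^n$ and $G_n'$ lie in $[0,H]$. By \ref{B3}, the series $\sum_n\alpha_nM_n$ converges almost surely, so its tails $S_n=\sum_{k>n}\alpha_kM_k$ tend to $0$. Now
\[D_n+S_n=(1-p\alpha_n)(D_{n-1}+S_{n-1})+p\alpha_n(\zeta_n+S_{n-1}).\]
For each $n_0$ we have $\prod_{n>n_0}(1-p\alpha_n)=0$, and thus
\[\limsup_n|D_n+S_n|\le\sup_{n>n_0}|\zeta_n+S_{n-1}|.\]
Letting $n_0\to\infty$ gives $D_n\to0$. There are only countably many pairs $(o,a)$. The remaining claims follow from
\[\bar Q(\cO(x),a)=\E[V^\ast(X_0)\mid O_0=\cO(x)]+\Adv(x,a).\qedhere\]
\end{proof}

The learner can enforce \ref{B2} on the reachable states, for instance in the process of Lemma~\ref{lem:source}. It suffices to precede each episode by a geometrically distributed number, possibly zero, of uniformly random actions, and to take the resulting law as $\mu$.

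For the average reward criterion, restarts are unnecessary.

\begin{corollary}[A Single Trajectory]\label{cor:avg}
Let $H\ge1$ now be any known constant, and let $\kappa,\phi,\cW$ be as in the first sentence of \ref{B1}, with $\eta=0$. Suppose that some $v^\ast\in[0,1]$, $w^\ast\in\cW$ and $h:\cX\to[0,H-1]$ satisfy
\[\rho(x,a)+\E[h(X_1)\mid x,a]-h(x)-v^\ast=\langle\phi(\cO(x),a),w^\ast\rangle\quad\text{for all }(x,a).\]
Apply the rule to $K$ consecutive steps, with $G_k=R_k$ and $z_k=(1,\phi(O_k,A_k))$. Then $Kv^\ast-\sum_kR_k\le4m\beta\sqrt K$ with probability at least $1-\delta$.
\end{corollary}

Maximizing over $a$ turns the hypothesis into the average reward optimality equation, so $v^\ast$ is the optimal long-run reward per step.

\begin{proof}
We have $G_k-\langle z_k,\theta^\ast\rangle=h(X_k)-h(X_{k+1})+M_k$, where $M_k$ is $R_k+h(X_{k+1})\in[0,H]$ minus its conditional mean. By telescoping, the Azuma--Hoeffding inequality and a union bound, with probability at least $1-\delta$ every interval satisfies
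\[|e_I(\theta^\ast)|\le H+H\sqrt{|I|\ln(2K^2/\delta)/2}\le b(|I|).\]
Since \eqref{eq:facts} holds, Lemma~\ref{lem:phases} applies. Sum its bound over the phases.
\end{proof}

\subsection{Limits of Learning Under Ignorability}

We return to the discounted setting. The first lower bound adapts the hypercube argument for linear bandits \citep[Chapter~24]{lattimore}.

\begin{theorem}[Optimality of the Rate]\label{thm:rate}
Let $s\ge2$, $\gamma\ge1-1/s$ and $K\ge s^2$. For every learner using $K$ episodes, there is an advantage ignorable process with two actions and $s+1$ observations on which
\[\E\Loss(\hat\pi)\ge\frac{sH}{64\sqrt K}.\]
\end{theorem}

\begin{proof}
Let $\cA=\{-1,1\}$, $\sigma\in\{-1,1\}^s$ and $\tau=1/(8\sqrt K)$. The process shows the observations $1,\dots,s$ in order, and its state stores the actions $a_1,a_2,\dots$ taken so far. It then enters one of two absorbing states, which share the remaining observation and pay $1$ and $0$ per step. The first is entered with probability $\frac12+\tau\sum_ia_i\sigma_i\in[\frac14,\frac34]$. At observation $i$, action $\sigma_i$ has advantage $0$ and the other has advantage $-2\tau\gamma^sH$, whatever the stored actions. So the process is advantage ignorable.

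Suppose that $\sigma$ and $\sigma'$ differ only in coordinate $i$. They can be distinguished only through the absorbing states reached. The relative entropy between Bernoulli laws with means $p$ and $q$ is at most $(p-q)^2/(q(1-q))$. By the chain rule, the two laws of the learner's data have relative entropy at most $K\cdot\frac{16}3(2\tau)^2=\frac13$. By Pinsker's inequality, their total variation distance is below $\frac12$.

Let $\hat a_i$ be the $i$th action of the returned policy in a fresh episode. Its law given the data does not depend on $\sigma$. Hence $\PP_\sigma(\hat a_i\ne\sigma_i)+\PP_{\sigma'}(\hat a_i\ne\sigma'_i)\ge\frac12$. Averaging over $\sigma$ shows that for some $\sigma$ the expected number of wrong actions is at least $s/4$. Each costs $2\tau\gamma^sH$, and $\gamma^s\ge\frac14$.
\end{proof}

Here $d=2(s+1)$, so Theorem~\ref{thm:main}(a) with $\eta=0$ is optimal in $d$, $H$ and $K$ up to logarithms. With general features, a long horizon is not needed for this conclusion. Treat $a\in\{-1,1\}^s$ as a single action with feature $(1,a)/\sqrt{s+1}$, and give the absorbing states the feature $0$. The same proof then applies for every $\gamma\ge\frac14$.

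The clinical example of \cite{bpt} describes ignorability by requiring the best action to be independent of the hidden state. No polynomial guarantee is possible under that requirement, even when the best action wins by a constant margin. The construction is a variant of the combination lock \citep{krish}.

\begin{theorem}[Insufficiency of Rankings]\label{thm:rank}
Let $s\ge6$ and $\gamma=1-1/s$. For every learner taking at most $T=2^{s-3}-s$ steps in total, there is a ranking ignorable process with two actions and $s+1$ observations, whose nonzero advantages are all at most $-\frac14$, on which $\E\Loss(\hat\pi)\ge H/8$.
\end{theorem}

\begin{proof}
Fix $\sigma\in\{0,1\}^s$. The observation $i$ cycles through $1,\dots,s$. A hidden counter $k$ starts at $0$, increases by one if the action is $\sigma_i$, and is otherwise reset to $0$. When it reaches $s$, the process enters an absorbing goal, which has its own observation and pays $1$ per step. All other rewards are $0$. For $k<s$, action $\sigma_i$ has optimal value $\gamma^{s-k}H$ and the other action has optimal value $\gamma^{s+1}H$. The difference is at least $\gamma^s\ge\frac14$. Thus the process is ranking ignorable, and $v^\ast=\gamma^sH\ge H/4$.

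Draw $\sigma$ uniformly. Until the goal is first reached, the learner and its returned policy behave as they would in a process with the same cycle and no goal. In that process their actions are independent of $\sigma$, so any $s$ consecutive actions of an episode are all correct with probability $2^{-s}$. The goal is therefore reached during learning, or within $j$ steps of a fresh episode, with probability at most $(T+j)2^{-s}$. As $H=s$,
\[\E J(\hat\pi)\le\sum_{j\ge0}\gamma^j(T+j)2^{-s}\le H(T+H)2^{-s}=H/8.\]
The same bound holds for some fixed $\sigma$.
\end{proof}

We turn to computation. In the tabular case, Step 1 of our rule reduces to linear programming once the reactive policy is fixed, but there are exponentially many such policies. We show that a superpolynomial cost is unavoidable unless $\mathrm{NP}=\mathrm{RP}$.

We borrow from Kane, Liu, Lovett and Mahajan \cite{kane} the idea of an environment which shows the agent a violated constraint of a formula. In their process the size of an advantage depends on the hidden assignment, so a different construction is needed here. Ours has linear dynamics, which we keep bounded by the steering argument of Blackwell \cite{blackwell}.

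Fix a 3-CNF formula on $n\ge4$ variables.
\begin{itemize}
\item A \emph{label} is a pair $(F,\sigma)$, where $F$ is a set of four variables and $\sigma\in\{0,1\}^F$. There are $D=16\binom n4$ labels.
\item A \emph{conflict} is an ordered pair of labels, possibly equal, such that they disagree on a variable, or one of them sets all the literals of some clause to false.
\item The subspace $\cN\subset\R^D$ consists of the vectors $u$ with two properties. First, $\sum_\sigma u(F,\sigma)=0$ for every $F$. Second, for each variable $i$ and bit $c$, the sum $\sum_{\sigma:\sigma_i=c}u(F,\sigma)$ is the same for all $F\ni i$.
\item A label $\ell$ is \emph{heavy} for $u$ if $u(\ell)\ge\|u\|_\infty/64$. A vector $u\in\cN$ is \emph{terminal} if no conflict consists of heavy labels. In particular, $0$ is not terminal.
\end{itemize}

\begin{lemma}\label{lem:decode}
The heavy labels of a terminal vector define a satisfying assignment.
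\end{lemma}

\begin{proof}
Scale $u$ so that $\|u\|_\infty=1$, and choose $F$ carrying a coordinate of modulus $1$. The coordinates over $F$ sum to zero. So the positive ones sum to at least $1$, and the negative ones to at most $-1$. In particular some label $(F,\sigma)$ is heavy. It is the only heavy label over $F$, because distinct labels over $F$ conflict.

The Hamming distances $|\tau-\sigma|$, for $\tau\in\{0,1\}^F$, sum to $32$. Every negative coordinate lies at distance at least $1$ from $\sigma$. Hence
\[\sum_{i\in F}\ \sum_{\tau:\tau_i\ne\sigma_i}u(F,\tau)=\sum_\tau|\tau-\sigma|\,u(F,\tau)\le\frac{32}{64}-1=-\frac12.\]
It follows that $\sum_{\tau:\tau_i=\sigma_i}u(F,\tau)\ge\frac18$ for some $i\in F$. Since $u\in\cN$, the same inequality holds over every $F'\ni i$. The sum has eight terms, so every such $F'$ carries a heavy label.

Heavy labels never disagree, so they define an assignment of all the variables. The variables of any clause lie in some $F'\ni i$, and the heavy label over $F'$ does not falsify that clause.
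\end{proof}

\begin{theorem}[Computational Hardness]\label{thm:hard}
Consider advantage ignorable processes with finite $\cX^o$, two actions, deterministic transitions, rewards in $\{0,1\}$ and advantages in $\{0,-1\}$. Suppose that a randomized learner runs in time polynomial in $|\cX^o|$ and $H$ and returns, on every such process, a polynomial-time computable policy with $\E\Loss(\hat\pi)\le H/32$. Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

\begin{proof}
\emph{The dynamics.} Given a formula, put $r=64\sqrt D$, $H=2r^2=2^{13}D$ and $\gamma=1-1/H$. Let $P$ be the orthogonal projection onto $\cN$. It is a rational matrix computable in polynomial time. Write $P_\ell$ for its column indexed by $\ell$.

The states are the rational $u\in\cN$ with $\|u\|\le r$, and the initial state is $0$. Terminal states are absorbing and share one observation. At any other state $u$, the observation is the first conflict $(\ell_0,\ell_1)$ consisting of heavy labels. Action $a\in\{0,1\}$ pays $0$ and leads to
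\[u'=(u-P_{\ell_a})/\gamma.\]
There are at most $D^2+1$ observations. To check that $u'$ is a state, put $t=\|u\|$. Heaviness gives $\langle u,P_{\ell_a}\rangle=u(\ell_a)\ge t/r$. Hence
\[\|u-P_{\ell_a}\|^2\le t^2-2t/r+1\le r^2-1\le\gamma^2r^2.\]
The second inequality holds by convexity on $[0,r]$, and the third because $\gamma^2\ge1-2/H$. We declare all $D^2+1$ symbols to be observations, attaching to each unused one an unreachable absorbing state with reward $0$.

\emph{The rewards.} Suppose that the formula is satisfiable. Fix a satisfying assignment, and let $y\in\{0,1\}^D$ indicate the labels which agree with it. Define
\[V(u)=H/16+\langle u,y\rangle.\]
As $|\langle u,y\rangle|\le r\sqrt D/4=H/512$, we have $0\le V\le H$. Let each terminal state $u$ pay Bernoulli rewards with mean $V(u)/H$, so that its value is $V(u)$.

The all-ones vector $\mathbf 1$ is orthogonal to $\cN$, and $y-\mathbf 1/16\in\cN$. Thus $Py=y-\mathbf 1/16$. At a nonterminal state,
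\[\gamma V(u')=\frac{H-1}{16}+\langle u,y\rangle-\Big(y(\ell_a)-\frac1{16}\Big)=V(u)-y(\ell_a).\]
The two labels of a conflict cannot both agree with a satisfying assignment, so $\min_ay(\ell_a)=0$. Hence $V$ solves \eqref{eq:bellman}, and $V^\ast=V$. The advantage is $-y(\ell_a)$ at nonterminal states and $0$ at terminal ones. It depends only on the observation and the action, so the process belongs to the stated class. Moreover, $v^\ast=H/16$.

\emph{The reduction.} Given any formula, simulate the learner and then $5H$ steps of its returned policy from the state $0$. Accept as soon as a terminal state occurs. Reject if none occurs, or if the learner or the policy exceeds its time bound. The simulation never needs $y$. It takes polynomial time, since the state after $j$ steps has bit length polynomial in $j$ and $D$. By Lemma~\ref{lem:decode}, it accepts only satisfiable formulas.

If the formula is satisfiable, the simulation agrees with the process above until the first terminal state. In that process, let $T$ be the time at which the returned policy reaches a terminal state. No reward is paid before $T$, so
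\[\frac H{32}\le\E J(\hat\pi)\le H\,\E\gamma^T\le H\big(\PP(T\le5H)+e^{-5}\big).\]
The simulation therefore accepts with probability at least $\frac1{32}-e^{-5}>\frac1{64}$. A constant number of repetitions places 3-SAT in $\mathrm{RP}$.
\end{proof}

\subsection{Examples of Advantage Ignorability}\label{sec:examples}

\paragraph{Example 1: Delayed Treatment Response.}
At a clinic visit, a patient receives a palliative or a curative drug. The palliative drug pays $\frac14$ and leads to a non-responding state, which pays $0$. The curative drug pays $0$ and leads to a responding state, which pays $1$. Actions have no effect in these two states. Both are recorded as ``follow-up'', and both lead back to the visit.

For $\gamma>\frac14$, the curative drug is better by $\gamma-\frac14$. The process is advantage ignorable and satisfies conditions (i) and (ii) of Lemma~\ref{lem:source}. However, Q-learning \citep{watkins} on the observations uses at the visit the targets
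\[\tfrac14+\gamma\max_aQ(\text{follow-up},a)\qquad\text{and}\qquad\gamma\max_aQ(\text{follow-up},a).\]
If it converges, and both entries are updated with non-summable learning factors, then each entry tends to the limit of its target. The limit therefore prefers the palliative drug by $\frac14$, under any exploration scheme. This is the familiar aliasing failure \citep{singh}. Committed Q-learning coincides with Q-learning here, since the observation changes at every step. Theorem~\ref{thm:main} applies with $d=4$.

\paragraph{Example 2: Hidden Backlog in a Distributed System.}
A server sees the type $O_j$ of each request, drawn from a finite set. The types are generated by a hidden Markov chain which the server does not influence. Action $a$ earns $f(o,a)$ and adds $g(o,a)$ to an unobserved replication backlog, so that $W_0=0$ and $W_{j+1}=\lambda W_j+g(O_j,A_j)$, with $0<\lambda<1$. Up to rescaling, the reward is $f(O_j,A_j)-W_j$. Summing the future cost of the added backlog gives
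\[Q^\ast(x,a)=f(\cO(x),a)-\frac{\gamma\,g(\cO(x),a)}{1-\gamma\lambda}+(\text{a term independent of }a).\]
The process is thus advantage ignorable. In general it is not value ignorable, and its observations are not Markov of any order. The bound in Theorem~\ref{thm:main} does not depend on $\lambda$ or on the size of the hidden chain.

\section{Discussion}

Several earlier methods estimate advantages directly. Pan et al.\ \cite{pan22} regress returns on sums of advantages, and Pan and Sch\"olkopf \cite{pan26} extend the underlying decomposition to POMDPs using functions of the history. Cao and Zhou \cite{cao} estimate differences of Q-functions from offline data, using an auxiliary estimate of the Q-function. Chen, Jia, Rakhlin and Xie \cite{chen} combine optimism with whole-trajectory residuals when transitions are deterministic and $Q^\ast$ is representable. To our knowledge, Theorem~\ref{thm:main} is the first rate-optimal online guarantee for sequential problems which requires a model of the optimal advantage alone. In the discounted setting, it shows that the linearity of both $Q^\ast$ and $V^\ast$ assumed in \cite{du} can be replaced by linearity of their difference.

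Theorem~\ref{thm:hard} also differs from earlier hardness results. Littman \cite{littman} showed that finding the best reactive policy in a general, explicitly given POMDP is NP-hard. Under ignorability that problem is easy, since one can solve the fully observed process. The gap between samples and computation found in \cite{kane} concerns linear function approximation on exponentially many distinguishable states. Theorems~\ref{thm:main} and \ref{thm:hard} exhibit such a gap when the object to be learned is a table of polynomial size. By contrast, the optimistic Q-learning of \cite{dong} is computationally efficient under value ignorability. The extension suggested in \cite{bpt} therefore holds statistically, but no polynomial-time form of advantage learning achieves it in general unless $\mathrm{NP}=\mathrm{RP}$.

Our results have limits. We assume finitely many actions and finitely many advantage parameters, which the exact recursion \eqref{eq:source} does not need. The tolerance $\eta$ must be known. In the tabular case, the upper and lower bounds match for two actions when $H$ is at least of the order of $|\cX^o|$. We have not determined the optimal tabular rate for many actions or short horizons. It would also be useful to find conditions between value and advantage ignorability which permit polynomial-time learning.

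\section{Conclusion}

When missing state components shift all optimal action values equally, an optimal policy can be learned from the observed data at the minimax rate, up to logarithms, with no model of what is missing. The three forms of ignorability carry different worst-case costs. Preserved values allow efficient learning. Preserved advantages allow learning from polynomially many samples, but make it computationally hard. Preserved rankings can require exponentially many samples.

\end{document}
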